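\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Eden--Viens tail estimates without Stein's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eden and Viens compared the tail of a centered, Malliavin-differentiable
random variable $X$ with a density to the tail of a smooth reference law. They
assumed a one-sided inequality between $\langle DX;-DL^{-1}X\rangle$ and the
Stein kernel of that law, together with shape and growth conditions on the
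kernel. We give a short proof of their upper and lower estimates, with the
same constants and fewer hypotheses. The study of Stein's equation is replaced
by a minimum principle which orders the truncated means
$\E[X\one_{X>z}]$. Their lower estimate was also stated for an $X$ which can
exceed a finite right endpoint of the reference law. We show that it is false
in that case, and prove it there with an explicit correction term.
\end{abstract}

\section{Introduction}

This article gives an elementary proof of the two general tail estimates of
Richard Eden and Frederi Viens \cite[Theorems 12 and 13]{EV}. The idea is that
their hypothesis orders the truncated means of the two laws exactly, with no
constant and no error term, and that both estimates can be read off from this
ordering. In this introduction we recall the existing methods, and then
describe our results and their proofs.

\subsection{Stein kernels and the analysis of Eden and Viens}

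Let $X\in\mathbf{D}^{1,2}$ be centered, with a density $\rho$. Following
Nourdin and Peccati \cite{NP}, set
\[
G:=\langle DX;-DL^{-1}X\rangle
\]
(the operators are recalled in Section \ref{MALL}). Let $Z$ be a centered
reference variable whose density $\rho_\ast$ is positive and twice
differentiable on an interval $(a,b)$, $-\infty\leq a<0<b\leq\infty$, and zero
elsewhere. \emph{These assumptions on $X$ and $Z$ hold throughout.} We write
\[
\varphi(x):=\E[X\one_{X>x}],\qquad
\varphi_\ast(x):=\E[Z\one_{Z>x}],\qquad
\Phi_\ast(x):=\PP[Z>x].
\]
The Stein kernel of $Z$ \cite{Stein} is $g_\ast:=\varphi_\ast/\rho_\ast$ on
$(a,b)$, extended by zero. On $(a,b)$ we also define\footnote{The prime is
missing from the formula in the introduction of \cite{EV}; it is present in
their Lemma 5 and in their proofs.}
\[
Q(x):=x^{2}-xg_\ast'(x)+g_\ast(x).
\]
The problem is to compare $\PP[X>z]$ with $\Phi_\ast(z)$ when $G\geq
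g_\ast(X)$ or $G\leq g_\ast(X)$.

Viens \cite[Theorem 4.1]{Viens} treated a normal $Z$, and Eden and Viens
\cite{EV} a general one. Their proof solves the Stein equation
$g_\ast f'-xf=\one_{x\leq z}-\PP[Z\leq z]$, finds the sign of $f'$ on each side
of $z$, establishes four Mills-type inequalities, and uses these to bound $f'$
region by region. Seven lemmas are devoted to this preparation, after which $f$
is inserted in the integration by parts formula of \cite{NP}. The theory of
such solutions has since been made systematic (see Rapin and Swan \cite{RS}),
but we know of no other proof of the two general estimates.

A second method is closer to ours. Nourdin and Viens \cite{NV} proved that
$\varphi=g\rho$, where $g(x):=\E[G|X=x]$, and integrated the resulting
differential equation for $\varphi$. Tail bounds were derived in this way in
\cite{NV} and \cite[Section 4.2]{Viens}, and related ones by Saumard
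\cite{Saumard} for general Stein kernels. Integrating the equation leaves the
factor $\varphi(0)=\E|X|/2$, which depends on the unknown law. Viens points
out, after his Corollary 4.6, that the relative merit of the two methods
depends on the size of this factor. Our minimum principle compares it with
$\varphi_\ast(0)$, and the equation then need not be solved at all.

\subsection{Summary of the results}

Assume that $g_\ast''\leq2$ on $(0,b)$.

\begin{itemize}
\item (Theorem \ref{thm:lower}) If $G\geq g_\ast(X)$ a.s., and $X\leq b$ a.s.
(which is automatic when $b=\infty$), then for all $z\in(0,b)$,
\begin{equation}
\PP[X>z]\geq\Phi_\ast(z)-\frac{1}{Q(z)}\int_{z}^{b}(2x-z)\PP[X>x]\,dx.
\label{lower}
\end{equation}
If $X$ can exceed $b$, the same holds after subtracting an explicit multiple
of $\E[(X-b)_+]$ from the right side.

\item (Theorem \ref{thm:upper}) If $G\leq g_\ast(X)$ a.s. and
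$\limsup_{z\to b}g_\ast(z)/Q(z)<c<1$, then for all $z<b$ close enough to $b$,
\begin{equation}
\PP[X>z]\leq\frac{1}{1-c}\,\Phi_\ast(z).
\label{upper}
\end{equation}
\end{itemize}

In \cite{EV} it is further assumed that $g_\ast''<2$ on all of $(a,b)$, that
$\rho_\ast$ is continuous on $\mathbf{R}$, that $(x-g_\ast'(x))/Q(x)$ has finite
limits at $a$ and $b$, and that the two supports are nested. We do not use
these conditions.

One case of the statement in \cite{EV} has to be corrected. There,
(\ref{lower}) is asserted even when $b<\infty$ and $X$ can exceed $b$.
Proposition \ref{prop:counter} shows that this is false, and that extending
the integral to $+\infty$ does not repair it. Every other case of the two
theorems is proved here as originally stated.

The proof has two parts. First, $G\geq g_\ast(X)$ implies
$\varphi\geq\varphi_\ast$, and $G\leq g_\ast(X)$ implies
$\varphi\leq\varphi_\ast$. Second, a two-point inequality for $g_\ast$,
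integrated in one variable or in the other, bounds $\Phi_\ast/\varphi_\ast$
from below or from above.

Section 2 contains the two real-variable lemmas behind these steps, and
Section 3 deduces the theorems. Section 4 notes that the first step alone
improves the constants of \cite{EV} for Pearson laws with $b=\infty$. The
counterexample is in the Appendix.

\section{Truncated means}

\subsection{Background}

Let $U$ be centered with density $p$, and put
\[
\varphi_U(x):=\int_x^\infty yp(y)\,dy=-\int_{-\infty}^x yp(y)\,dy .
\]
This function is continuous and tends to $0$ at $\pm\infty$. The two
expressions show that $\varphi_\ast=\varphi_Z$ is positive on $(a,b)$ and zero
elsewhere. Hence $g_\ast$ is positive and twice differentiable on $(a,b)$, and
$\varphi_\ast=g_\ast\rho_\ast$ on all of $\mathbf{R}$.

\subsection{Properties of truncated means}

We begin with the minimum principle.

\begin{lemma}
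\label{lem:min}Let $U,V$ be centered, with densities $p,q$. Suppose that, for
some function $k:\mathbf{R}\to[0,\infty)$, we have $kp\leq\varphi_U$ and
$\varphi_V\leq kq$ a.e. Then $\varphi_U\geq\varphi_V$ everywhere.
\end{lemma}

\begin{proof}
Let $\psi:=\varphi_U-\varphi_V$. Almost everywhere on the open set
$A:=\{\psi<0\}$ we have $kp<kq$, and so $p<q$. Consider
\[
\Delta(x):=\E[(U-x)_+]-\E[(V-x)_+].
\]
It tends to $0$ at $\pm\infty$, since $U$ and $V$ have the same mean, and it
satisfies
\[
\Delta'(x)=\int_{-\infty}^x(p-q)(y)\,dy,\qquad\psi(x)=\Delta(x)-x\Delta'(x).
\]
If $\Delta$ took a negative value, it would attain a negative minimum at some
$x_0$. Then $\psi(x_0)=\Delta(x_0)<0$, so $x_0\in A$ and $\Delta$ would be
strictly concave near $x_0$, which is impossible at a minimum. Therefore
$\psi(0)=\Delta(0)\geq0$.

Any component $(s,t)$ of $A$ thus lies on one side of $0$, so that
\[
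\psi(t)-\psi(s)=\int_s^t y\,(q-p)(y)\,dy\neq0 .
\]
But $\psi$ vanishes at both endpoints, whether finite or infinite. Hence $A$
is empty.
\end{proof}

\begin{remark}
The intermediate conclusion $\Delta\geq0$ says that $U$ dominates $V$ in the
convex order. Obtaining convex comparisons from an inequality between
diffusion coefficients is a classical idea; see Hajek \cite{Hajek} and Klein,
Ma and Privault \cite{KMP}, and \cite{NPV} for an analogue on Wiener space.
\end{remark}

The second lemma concerns $Z$ alone. Inequality (\ref{mills1}) is one of the
Mills-type bounds of \cite[Lemma 7]{EV}, and the monotonicity of $Q$ was also
observed there. We prove (\ref{mills1}) by a different argument, which gives
the companion bound (\ref{mills2}) at the same time.

\begin{lemma}
\label{lem:mills}If $g_\ast''\leq2$ on $(0,b)$, then $Q>0$ on $(0,b)$, and for
$0<z<x<b$,
\begin{align}
z\,\frac{\Phi_\ast(z)}{\varphi_\ast(z)}&\geq1-\frac{g_\ast(z)}{Q(z)},
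\label{mills1}\\
x\,\frac{\Phi_\ast(z)}{\varphi_\ast(z)}&\leq1+\frac{x(x-z)}{Q(z)}.
\label{mills2}
\end{align}
\end{lemma}

\begin{proof}
Since $Q(0)=g_\ast(0)>0$ and $Q'(y)=y(2-g_\ast''(y))$, the function $Q$ is
positive and non-decreasing on $[0,b)$. So on $[z,b)$,
\[
\frac{Q(z)}{y^2}\leq\frac{Q(y)}{y^2}=\Big(y-\frac{g_\ast(y)}{y}\Big)'.
\]
Integrating over $[s,t]\subset[z,b)$ and multiplying by $st$ gives
\begin{equation}
Q(z)(t-s)\leq st(t-s)+tg_\ast(s)-sg_\ast(t).
\label{twopoint}
\end{equation}
We will integrate this against $\rho_\ast(y)\,dy$ over $(z,x)$, using that for
any constant $w$,
\[
\big[g_\ast(y)-y(y-w)\big]\rho_\ast(y)=\big[(y-w)\varphi_\ast(y)\big]' .
\]

With $(s,t)=(z,y)$, the right side of (\ref{twopoint}) is
$yg_\ast(z)-z[g_\ast(y)-y(y-z)]$. Hence
\[
Q(z)\int_z^x(y-z)\rho_\ast(y)\,dy
\leq g_\ast(z)\varphi_\ast(z)-z(x-z)\varphi_\ast(x)
\leq g_\ast(z)\varphi_\ast(z).
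\]
As $x\uparrow b$ the integral tends to $\varphi_\ast(z)-z\Phi_\ast(z)$, which
proves (\ref{mills1}).

With $(s,t)=(y,x)$, the right side of (\ref{twopoint}) is at most
$x[g_\ast(y)-y(y-x)]$. Hence
\[
Q(z)\int_z^x(x-y)\rho_\ast(y)\,dy\leq x(x-z)\varphi_\ast(z).
\]
The integral is at least
$\int_z^b(x-y)\rho_\ast(y)\,dy=x\Phi_\ast(z)-\varphi_\ast(z)$, which proves
(\ref{mills2}).
\end{proof}

\section{Main results}

\subsection{Elements of Malliavin calculus\label{MALL}}

Let $W$ be an isonormal Gaussian process over a Hilbert space $H$. For a
square-integrable functional $Y$ of $W$, write $Y_n$ for its projection on the
$n$th Wiener chaos. Then $\mathbf{D}^{1,2}$ consists of those $Y$ with
$\sum n\E[Y_n^2]<\infty$, and $-L^{-1}Y:=\sum_{n\geq1}Y_n/n$. We need two
standard properties of the derivative $D:\mathbf{D}^{1,2}\to L^2(\Omega;H)$
\cite[Section 1.2]{Nualart}: the isometry
\[
\E\langle DY;D\tilde Y\rangle=\sum_{n\geq1}n\,\E[Y_n\tilde Y_n],
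\]
and the chain rule, which says that if $m$ is $C^1$ with bounded derivative,
then $m(X)\in\mathbf{D}^{1,2}$ and $Dm(X)=m'(X)DX$. Taking $Y=m(X)$ and
$\tilde Y=-L^{-1}X$, and recalling that $\E[X]=0$, we recover the formula of
Nourdin and Peccati \cite{NP}:
\begin{equation}
\E[m'(X)G]=\E[Xm(X)].
\label{ibp}
\end{equation}
Note that $G$ is integrable, by the Cauchy--Schwarz inequality.

\begin{lemma}
\label{lem:order}If $G\geq g_\ast(X)$ a.s., then $\varphi\geq\varphi_\ast$. If
$G\leq g_\ast(X)$ a.s., then $\varphi\leq\varphi_\ast$.
\end{lemma}

\begin{proof}
Let $g(x):=\E[G|X=x]$. As in \cite{NV}, apply (\ref{ibp}) to
$m(x)=\int_{-\infty}^x\theta$, with $\theta$ continuous and compactly
supported. By Fubini's theorem, $\int\theta g\rho=\int\theta\varphi$, so
$\varphi=g\rho$ a.e. Conditioning on $X$ now turns the first hypothesis into
$g_\ast\rho\leq\varphi$ a.e., and the second into $\varphi\leq g_\ast\rho$ a.e.
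Since $\varphi_\ast=g_\ast\rho_\ast$, Lemma \ref{lem:min} applies with
$k=g_\ast$ and with $(U,V)=(X,Z)$ or $(Z,X)$ respectively.
\end{proof}

\subsection{General tail results}

Recall that $X\in\mathbf{D}^{1,2}$ is centered and has a density, and that $Z$
is centered, with a density which is positive and twice differentiable on its
support $(a,b)$.

\begin{theorem}
\label{thm:lower}Assume that $g_\ast''\leq2$ on $(0,b)$ and that $G\geq
g_\ast(X)$ a.s. Then for every $z\in(0,b)$,
\[
\PP[X>z]\geq\Phi_\ast(z)-\frac{1}{Q(z)}\int_z^b(2x-z)\PP[X>x]\,dx-R(z),
\]
where $R(z)=0$ if $X\leq b$ a.s., in particular if $b=\infty$, and otherwise
\[
R(z)=\Big(\frac1b+\frac{b-z}{Q(z)}\Big)\E[(X-b)_+].
\]
\end{theorem}

\begin{proof}
On the event $\{X<b\}$, inequality (\ref{mills2}) gives
\begin{equation}
\frac{\Phi_\ast(z)}{\varphi_\ast(z)}\,X\one_{X>z}
\leq\one_{X>z}+\frac{1}{Q(z)}\int_z^b(2x-z)\one_{X>x}\,dx .
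\label{pointwise}
\end{equation}
The left side has expectation $\Phi_\ast(z)\varphi(z)/\varphi_\ast(z)$, which
is at least $\Phi_\ast(z)$ by Lemma \ref{lem:order}. This proves the theorem
when $X\leq b$ a.s.

If $b$ is finite, (\ref{mills2}) and (\ref{pointwise}) extend by continuity to
$x=b$ and $X=b$. As $X$ increases beyond $b$, the right side of
(\ref{pointwise}) stays constant, and the left side grows with slope
$\Phi_\ast(z)/\varphi_\ast(z)\leq1/b+(b-z)/Q(z)$. This accounts for the term
$R(z)$.
\end{proof}

\begin{theorem}
\label{thm:upper}Assume that $g_\ast''\leq2$ on $(0,b)$ and that $G\leq
g_\ast(X)$ a.s. Let $c<1$. Then
\[
\PP[X>z]\leq\frac{1}{1-c}\,\Phi_\ast(z)
\]
for every $z\in(0,b)$ such that $g_\ast(z)/Q(z)\leq c$. In particular, if
$\limsup_{z\to b}g_\ast(z)/Q(z)<c$, this holds on some interval $(z_0,b)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:order} and (\ref{mills1}),
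$z\PP[X>z]\leq\varphi(z)\leq\varphi_\ast(z)\leq z\Phi_\ast(z)/(1-c)$.
\end{proof}

\section{Pearson distributions}

Suppose now that $b=\infty$ and $g_\ast(x)=\alpha x^2+\beta x+\gamma$ on
$(a,\infty)$, which forces $\alpha\geq0$. For these laws it is better to use
Lemma \ref{lem:order} directly.

\begin{corollary}
Let $Z$ be such a Pearson variable.
\begin{enumerate}
\item If $G\leq g_\ast(X)$ a.s., then
$\limsup_{z\to\infty}\PP[X>z]/\Phi_\ast(z)\leq1+\alpha$.

\item If $G\geq g_\ast(X)$ a.s., and there is $c>1$ such that $\PP[X>x]\leq
x\rho(x)/c$ for large $x$, then
$\liminf_{z\to\infty}\PP[X>z]/\Phi_\ast(z)\geq(1+\alpha)(1-1/c)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Integrating $-(\varphi_\ast(x)/x)'=(1+g_\ast(x)/x^2)\rho_\ast(x)$ over
$(z,\infty)$ shows that $\varphi_\ast(z)/z\sim(1+\alpha)\Phi_\ast(z)$ as
$z\to\infty$. Point 1 then follows from
$z\PP[X>z]\leq\varphi(z)\leq\varphi_\ast(z)$. For Point 2, if $z$ is large,
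\[
z\PP[X>z]=\varphi(z)-\int_z^\infty\PP[X>x]\,dx
\geq(1-1/c)\varphi(z)\geq(1-1/c)\varphi_\ast(z),
\]
and we conclude in the same way.
\end{proof}

\begin{remark}
The corresponding constants in \cite[Corollaries 20 and 21]{EV} are
\[
\frac{1-\alpha}{1-2\alpha}\quad(\alpha<1/2)
\qquad\text{and}\qquad
\frac{(c-2)(1-\alpha)}{(c-2)(1-\alpha)+2}\quad(\alpha<1,\ c>2).
\]
The first is at least $1+\alpha$, and the second is at most $1-2/c$.
\end{remark}

\section{Appendix}

We show that the term $R(z)$ cannot be dropped from Theorem \ref{thm:lower}.
Nothing above depends on this section. The argument in \cite{EV} uses
$X\leq b$ at two points: the bound $f'\geq-1/Q(z)$ is proved only on $(z,b)$,
and $\E[X(X-z)\one_{X>z}]$ is bounded by an integral which stops at $b$.

\begin{proposition}
\label{prop:counter}Let $\rho_\ast(x)=\frac34(1-x^2)$ on $(-1,1)$. There exist
$z\in(0,1)$ and a centered $X\in\mathbf{D}^{1,2}$, with a density and with
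support $(-1,3/2)$, such that $G\geq g_\ast(X)$ a.s. and
\begin{equation}
\PP[X>z]+\frac{1}{Q(z)}\int_z^\infty(2x-z)\PP[X>x]\,dx<\Phi_\ast(z).
\label{fails}
\end{equation}
\end{proposition}

Here $g_\ast(x)=(1-x^2)/4$ and $Q(x)=(1+5x^2)/4$ on $(-1,1)$, so this pair
satisfies all the hypotheses of \cite[Theorem 12]{EV}.\medskip

\begin{proof}
For $z\in(0,1)$, put
\[
\kappa:=\frac{\varphi_\ast(z)}{\int_z^{3/2}x\,dx},\qquad
\rho:=r\big(\rho_\ast\one_{(-1,z]}+\kappa\one_{(z,3/2)}\big),
\]
where the constant $r$ makes $\rho$ a probability density. By the choice of
$\kappa$, this density is centered. The ratio $\varphi/\rho$ equals $g_\ast$
on $(-1,z]$, and equals $(9/4-x^2)/2\geq g_\ast(x)$ on $(z,3/2)$.

To realize this law on Wiener space, let $F$ be its distribution function, let
$N=W(e)$ with $\|e\|=1$, and let $F_N$ be the standard normal distribution
function. Set $X:=h(N)$ with $h:=F^{-1}\circ F_N$. Near $-1$, $\rho(x)$ is of
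order $1+x$ and $F(x)$ is of order $(1+x)^2$; on the rest of the support,
$\rho$ is bounded below. So $\rho\geq\delta\sqrt F$ on $(-1,3/2)$ for some
$\delta>0$, and
\[
0<h'=\frac{F_N'}{\rho\circ h}\leq\frac{F_N'}{\delta\sqrt{F_N}}
\]
except at one point. The right side is bounded, so $h$ is Lipschitz, and a
Lipschitz function of $N$ belongs to $\mathbf{D}^{1,2}$
\cite[Proposition 1.2.4]{Nualart}. The chaos projections of $X$ are multiples
of Hermite polynomials in $N$. Hence $G$ is a function of $N=h^{-1}(X)$, and
the identity $\varphi=g\rho$ gives
\[
G=\E[G|X]=\varphi(X)/\rho(X)\geq g_\ast(X).
\]

Finally, the left side of (\ref{fails}), divided by $\Phi_\ast(z)$, equals
\[
r\cdot\frac{\varphi_\ast(z)}{\Phi_\ast(z)}\cdot
\frac{\int_z^{3/2}\big(1+x(x-z)/Q(z)\big)\,dx}{\int_z^{3/2}x\,dx}.
\]
Let $z\uparrow1$. Then $\kappa\to0$, so $r\to1$. The middle factor lies
between $z$ and $1$, and $Q(z)\to3/2$. The product therefore tends to
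$\frac{11/18}{5/8}=\frac{44}{45}<1$, and (\ref{fails}) holds for $z$ close to
$1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EV} R. Eden and F. Viens, General upper and lower tail estimates
using Malliavin calculus and Stein's equations, arXiv:1007.0514 (2010).
Statement numbers refer to this version.

\bibitem{Hajek} B. Hajek, Mean stochastic comparison of diffusions,
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{68} (1985), 315--329.

\bibitem{KMP} T. Klein, Y. Ma and N. Privault, Convex concentration
inequalities and forward-backward stochastic calculus, \emph{Electron. J.
Probab.} \textbf{11} (2006), 486--512.

\bibitem{NP} I. Nourdin and G. Peccati, Stein's method on Wiener chaos,
\emph{Probab. Theory Related Fields} \textbf{145} (2009), 75--118.

\bibitem{NPV} I. Nourdin, G. Peccati and F. Viens, Comparison inequalities on
Wiener space, arXiv:1306.2430 (2013).

\bibitem{NV} I. Nourdin and F. Viens, Density formula and concentration
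inequalities with Malliavin calculus, \emph{Electron. J. Probab.} \textbf{14}
(2009), 2287--2309.

\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related
Topics}, 2nd ed., Springer, 2006.

\bibitem{RS} F. Rapin and Y. Swan, Representations of solutions to Stein
equations and their derivatives over their support, arXiv:2609.17881 (2026).

\bibitem{Saumard} A. Saumard, Weighted Poincar\'e inequalities, concentration
inequalities and tail bounds related to Stein kernels in dimension one,
\emph{Bernoulli} \textbf{25} (2019), 3978--4006.

\bibitem{Stein} C. Stein, \emph{Approximate Computation of Expectations},
Institute of Mathematical Statistics, 1986.

\bibitem{Viens} F. Viens, Stein's lemma, Malliavin calculus, and tail bounds,
with application to polymer fluctuation exponent, arXiv:0901.0383 (2009).

\end{thebibliography}

\end{document}
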